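# Rank coskewness with given rank correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact range of the standardized rank coskewness of three continuous random variables when their three Spearman correlations are given. For every nonsingular correlation matrix, we obtain the sharp bounds in parametric form and characterize the copulas that attain them. The bounds have a closed form for singular matrices and on a polytope that fills about 70% of the set of correlation matrices. The proof rests on maximizing $\mathbb E(Y_1Y_2Y_3)$ when the $Y_i$ are uniform on arbitrary intervals. As an application, we find the exact region of the two orthant versions of Spearman's rho in dimension three.

## 1 Introduction

The dependence among three risks is usually summarized by their pairwise correlations, and coskewness is the first mixed moment that involves all three. Bernard, Chen, Rüschendorf and Vanduffel (2023) introduced a version of it that depends only on the copula, the standardized rank coskewness $RS$. They showed that $RS$ ranges over $[-1,1]$ when nothing is known about the dependence. In practice, the rank correlations are often known, and one may ask how much rank coskewness they still allow.

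Bernard, Chen and Vanduffel (2024) showed that zero rank correlations are compatible with every value of $RS$, and that Gaussian copulas have $RS=0$ whatever their correlations. Hence neither quantity determines the other. They do, however, constrain each other. For instance, we show that if the three Spearman correlations are equal to $\bar\rho\ge0$, then
$$|RS|\le 4(1-\bar\rho)-3(1-\bar\rho)^{4/3},$$
and that this bound is sharp.

Exact regions of dependence measures have been studied extensively for bivariate copulas; see, e.g., Schreyer et al. (2017) and Ansari and Rockel (2026). When two of our three variables are comonotonic, the question reduces to one of these bivariate problems, which was solved by Rockel (2026). We are not aware of earlier work on the full trivariate region.

The first part of this paper determines the four-dimensional set of attainable values of the three Spearman correlations and $RS$. To this end, we maximize the expected product of three uniform random variables on arbitrary intervals. The maximizers form a single family, which contains both the cross product copula of Bernard et al. (2023) and the minimizer of Wang and Wang (2011) for standard uniform variables.

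The second part treats the cases in which only one correlation, or only the average correlation, is known. It also gives a sharp bound on ordinary coskewness for identical symmetric unimodal marginals with a given nonnegative average Pearson correlation.

Section 2 states the problem. Section 3 constructs the extremal copulas and derives the bounds. Section 4 contains the applications.

## 2 Problem setting

Let $X_i\sim F_i$, $i=1,2,3$, with $F_i$ continuous, and put $Z_i=2F_i(X_i)-1\sim U[-1,1]$. We identify the copula of $(X_1,X_2,X_3)$ with the law of $Z=(Z_1,Z_2,Z_3)$. For $y\in\mathbb R^3$, write
$$p(y)=y_1y_2y_3,\qquad q(y)=\nabla p(y)=(y_2y_3,\ y_1y_3,\ y_1y_2).$$
The Spearman correlations and the standardized rank coskewness are
$$\rho=(\rho_1,\rho_2,\rho_3)=3\,\mathbb Eq(Z),\qquad RS=4\,\mathbb Ep(Z),$$
so that $\rho_i$ is the rank correlation of the two variables other than $X_i$.

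Let $\mathcal E$ be the set of vectors $\rho$ that form a positive semidefinite correlation matrix. We call $\rho$ singular if this matrix is singular. Every $\rho\in\mathcal E$ is attainable: write the matrix as the Gram matrix of three unit vectors in $\mathbb R^3$, and project a uniform point of the unit sphere on them (see Devroye and Letac, 2015). For $\rho\in\mathcal E$, we study
$$\underline{RS}(\rho)=\min_{3\mathbb Eq(Z)=\rho}4\,\mathbb Ep(Z),\qquad \overline{RS}(\rho)=\max_{3\mathbb Eq(Z)=\rho}4\,\mathbb Ep(Z).\tag{2.1}$$
The set of copulas is convex and compact. Thus the extrema are attained, so is every value between them, and $\overline{RS}$ is concave. Replacing $Z$ by $-Z$ gives $\underline{RS}=-\overline{RS}$.

The problem has further symmetries. Let $G$ be the group generated by permutations of the coordinates and sign changes of two coordinates. It acts as the full permutation group of
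$$\varepsilon_1=(1,1,1),\quad \varepsilon_2=(1,-1,-1),\quad \varepsilon_3=(-1,1,-1),\quad \varepsilon_4=(-1,-1,1).$$
For $g\in G$ we have $p(gy)=p(y)$ and $q(gy)=gq(y)$, so $\overline{RS}(g\rho)=\overline{RS}(\rho)$. Every orbit meets the cone
$$\mathcal C=\{c:\ c_1\ge c_2\ge|c_3|\}=\{c:\ c\cdot\varepsilon_1\ge c\cdot\varepsilon_2\ge c\cdot\varepsilon_3\ge c\cdot\varepsilon_4\}.$$
It therefore suffices to consider $\rho\in\mathcal C$. Concretely, one sorts the absolute correlations in decreasing order and gives the last one the sign of $\rho_1\rho_2\rho_3$.

As is usual for exact regions, we remove the constraints with Lagrange multipliers. Here the multipliers act as shifts of the marginals, because
$$\mathbb Ep(c+Z)=p(c)+\tfrac13\,c\cdot\rho+\tfrac14\,RS.\tag{2.2}$$
This leads to the problem
$$M(c)=\max\{\mathbb E(Y_1Y_2Y_3):\ Y_i\sim U[c_i-1,c_i+1]\},\qquad c\in\mathcal C.\tag{2.3}$$
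After scaling, reordering and changing signs, (2.3) covers both the maximum and the minimum expected product of any three uniform variables.

Several cases of (2.3) are known. Bernard et al. (2023) treat $c=(a,a,a)$ with $a\ge0$. Wang and Wang (2011) and Gladkov and Zimin (2020) treat $c=(1,1,-1)$, and Bignozzi and Puccetti (2015) treat $c=(a,a,-a)$ for large $a$. When no $Y_i$ changes sign, the variables $-\ln|Y_i|$ have decreasing densities, and the convex order bounds of Jakobsons et al. (2016) apply. To solve (2.1), we need all $c\in\mathcal C$, together with the correlations of all maximizers.

## 3 Lower and upper bounds

### 3.1 Nested cube copulas

We shrink the cube $c+[-1,1]^3$ continuously and place mass on some of its vertices along the way. If the remaining cube admits a coupling with constant product, we stop and use that coupling.

Let $b_k=(\varepsilon_1+\dots+\varepsilon_k)/k$, that is,
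$$b_1=(1,1,1),\quad b_2=(1,0,0),\quad b_3=\tfrac13(1,1,-1),\quad b_4=0.$$
Then
$$b_k\cdot\varepsilon_j=\tfrac4k-1\ \text{ for } j\le k,\qquad b_k\cdot\varepsilon_j=-1\ \text{ for } j>k.\tag{3.1}$$
Put $u_0=1$ and
$$u_1(c)=1-\frac{c_2+c_3}2,\qquad u_2(c)=1-c_1+\frac{c_2-c_3}2,\qquad u_3(c)=1-c_1-c_2+c_3.\tag{3.2}$$
This defines a bijection from $\mathcal C$ onto $\{1\ge u_1\ge u_2\ge u_3\}$, with inverse
$$c=\sum_{k=1}^3(u_{k-1}-u_k)\,b_k.\tag{3.3}$$

Fix $c\in\mathcal C$. For $u\le1$, call $j\in\{1,2,3,4\}$ *active* at $u$ if $u\le u_{j-1}$. The active indices are $1,\dots,k(u)$, where $k$ is nonincreasing. For $u\in[0,1]$, define
$$x(u)=\int_{-\infty}^u b_{k(s)}\,ds,\qquad B(u)=x(u)+[-u,u]^3,\qquad V_j(u)=x(u)+u\varepsilon_j.$$
Then $x(u)\in\mathcal C$ and $x(1)=c$. We write $B_i(u)=[x_i(u)-u,\,x_i(u)+u]$, and we call $V_j(u)$ an *active vertex* of $B(u)$ if $j\le k(u)$.

By (3.1), $j$ is active if and only if $x(u)\cdot\varepsilon_j=x(u)\cdot\varepsilon_1$. In that case, the reflection in $G$ that exchanges $\varepsilon_1$ and $\varepsilon_j$ fixes $x(u)$ and maps $V_1(u)$ to $V_j(u)$. Hence all active vertices have the same product
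$$P(u)=(x_1(u)+u)(x_2(u)+u)(x_3(u)+u).$$

Let $n_i^\pm(u)$ be the proportion of active indices $j$ whose $i$-th sign $\varepsilon_{j,i}$ equals $\pm1$. Except at finitely many points,
$$\frac d{du}\big(x_i(u)\pm u\big)=\pm2n_i^\pm(u).\tag{3.4}$$
In particular, the cubes $B(u)$ increase with $u$. We denote the coordinatewise projection onto $B(u)$ by $\Pi_u$.

An endpoint that moves between $u$ and $1$ corresponds to an index that is active at some $s>u$, and therefore also at $u$. Thus, for $y\in B(1)$,
$$\pm(y_i-x_i(u))>u\quad\Longrightarrow\quad \varepsilon_{j,i}=\pm1\ \text{ for some } j\le k(u).\tag{3.5}$$

The function $x_3(u)+u$ is strictly increasing by (3.4). With the convention $\sup\emptyset=0$, let
$$I=\{u\in[0,1]:\ x_3(u)+u<0\},\qquad \sigma=\sup I.$$
For $u>\sigma$, all coordinates of $V_1(u)$ are positive, so each active vertex $V_j(u)$ has the signs of $\varepsilon_j$. For $u\in I$, we have $x_1\ge x_2\ge-x_3>u$, so $B(u)$ lies in the open octant with signs $(+,+,-)$.

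Put $L(y)=\sum_i\ln|y_i|$. For $u\in I$, define
$$\ell(u)=\ln|P(u)|,\qquad \Gamma(u)=\mathbb EL(x(u)+uZ)-\ell(u),$$
and let
$$\tau=\sup\{u\in I:\ \Gamma(u)\le0\}.\tag{3.6}$$
The function $\Gamma$ is elementary and does not depend on the copula of $Z$, since for $u>0$
$$\mathbb E\ln|a+uZ_i|=\frac{(a+u)\ln|a+u|-(a-u)\ln|a-u|}{2u}-1.$$

The construction requires two lemmas. The first is due to Wang and Wang (2016); see also Theorem 1.1.3 of Zimin (2020).

**Lemma 3.1 (Joint mixability).** *Let $W_1,W_2,W_3$ have nonincreasing densities on their supports $[0,d_i]$. They can be coupled so that their sum is constant if and only if $\max_i d_i\le\sum_i\mathbb EW_i$.*

**Lemma 3.2 (Threshold).** *Assume that $I\ne\emptyset$.*

1. *$\Gamma(u)/u$ is strictly increasing on $I\setminus\{0\}$.*
2. *$\tau\in I$ and $\Gamma(\tau)\le0$, with equality if $\tau<1$. Moreover, $\ell$ is strictly decreasing on $I\cap[\tau,1]$.*
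3. *If $\tau>0$, the uniform distributions on $B_1(\tau),B_2(\tau),B_3(\tau)$ have a coupling with constant product. This constant is $\gamma=-\exp(\ell(\tau)+\Gamma(\tau))$.*

*Proof.* (1) We have $u\,\mathbb EL(x(u)+uZ)=\frac12\sum_i\int_{B_i(u)}\ln|y|\,dy$. By (3.4), the derivative of this expression is the average of $L$ over the active vertices, which is $\ell(u)$. Therefore
$$\mathbb EL(x(u)+uZ)=\frac1u\int_0^u\ell(s)\,ds,\qquad (u\Gamma)'=-u\ell'.\tag{3.7}$$

Fix $u\in I\setminus\{0,u_0,u_1,u_2,u_3\}$. For $s\in[0,u]$, put
$$\tilde x(s)=x(u)-(u-s)b_{k(u)},\qquad \tilde\ell(s)=L(\tilde x(s)+s\varepsilon_1).$$
The cubes $\tilde x(s)+[-s,s]^3$ increase to $B(u)$. The same computation, with the active set held at $\{1,\dots,k(u)\}$, shows that the first identity in (3.7) also holds with $\tilde\ell$ in place of $\ell$.

The function $\tilde\ell$ is a sum of logarithms of positive affine functions, not all constant, so it is strictly concave. Its value and slope at $u$ are $\ell(u)$ and $\ell'(u)$. Bounding it by this tangent gives
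$$\Gamma(u)<-\tfrac u2\,\ell'(u).\tag{3.8}$$
It follows that $(\Gamma/u)'=(-u\ell'-2\Gamma)/u^2>0$.

(2) Either $I=[0,1]$, or $I=[0,\sigma)$ and $P(\sigma)=0$. In the second case, $\ell\to-\infty$ and $\Gamma\to+\infty$ as $u\uparrow\sigma$. Since $\Gamma$ is continuous and $\Gamma(0)=0$, the statements about $\tau$ follow. To the right of $\tau$ we have $\Gamma>0$, so $\ell'<0$ by (3.8).

(3) Let $\xi=x(\tau)$. The variable $W_i=\ln(|\xi_i|+\tau)-\ln|\xi_i+\tau Z_i|$ has a decreasing density on $[0,d_i]$, where $d_i=\ln\frac{|\xi_i|+\tau}{|\xi_i|-\tau}$. The largest $d_i$ is $d_3$, and
$$\sum_i\mathbb EW_i-d_3=-\Gamma(\tau)\ge0.$$
Lemma 3.1 provides the coupling. The constant is found by taking the expectation of $L$. ∎

**Definition 3.1 (Nested cube copula).** Let $c\in\mathcal C$ and $U\sim U[0,1]$. A random vector is a *nested cube vector* with parameter $c$ if it has the law of a vector $Y$ of the following form.

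- On $\{U>\tau\}$, $Y=V_J(U)$, where $J$ is uniform on $\{1,\dots,k(U)\}$ given $U$.
- If $\tau>0$, then conditionally on $\{U\le\tau\}$, the $Y_i$ are uniform on $B_i(\tau)$ and $p(Y)=\gamma$.

The copula of $Y$ is called a *nested cube copula* with parameter $c$.

The endpoint $x_i(u)\pm u$ receives mass at rate $n_i^\pm(u)$ and, by (3.4), moves at speed $2n_i^\pm(u)$. Hence, for every $u\in[\tau,1]$ with $u>0$,
$$Y_i\ \text{ is uniform on } B_i(u)\ \text{ conditionally on } U\le u.\tag{3.9}$$
In particular, $Y$ is admissible in (2.3). If $\tau=0$, its law is unique and is supported on at most $1+2+3+4=10$ line segments. For $c=0$, we recover the cross product copula of Bernard et al. (2023).

### 3.2 Uniform marginal distributions on arbitrary intervals

Optimality follows from two pointwise inequalities. The first compares a point with its projection onto $B(\sigma)$.

**Lemma 3.3 (Positive products).** *There are bounded measurable functions $f_1,f_2,f_3$ such that*
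$$p(y)-p(\Pi_\sigma y)\le f_1(y_1)+f_2(y_2)+f_3(y_3),\qquad y\in B(1).\tag{3.10}$$
*Equality holds if and only if, for almost every $u\in(\sigma,1)$, either $y\in B(u)$ or $\Pi_uy$ is an active vertex of $B(u)$.*

*Proof.* Let $u>\sigma$, so that $P(u)>0$, and write $x=x(u)$. We first show that the maximizers of $p$ on $B(u)$ are exactly the active vertices.

If $z\in B(u)$ and $p(z)>0$, then $z$ has the signs of some $\varepsilon_j$, and $0<|z_i|\le u+\varepsilon_{j,i}x_i$. Thus $p(z)\le p(V_j(u))$, with equality only for $z=V_j(u)$. For $j\ge2$, expanding the products gives
$$P(u)-p(V_j(u))=u\,(x_{j-1}+u)\ x\cdot(\varepsilon_1-\varepsilon_j).$$
This is nonnegative, and it vanishes if and only if $j$ is active. The claim follows.

Now fix $y\in B(1)$. The path $u\mapsto\Pi_uy$ is continuous and piecewise affine. Define
$$h_i(u,y_i)=\frac{\partial_u(\Pi_uy)_i}{(\Pi_uy)_i}\quad\text{if } y_i\notin B_i(u),\qquad h_i(u,y_i)=0\quad\text{otherwise}.$$
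If $y_i\notin B_i(u)$, then by (3.5), $(\Pi_uy)_i$ is the $i$-th coordinate of an active vertex $V_j(u)$. The denominator then has the sign $\varepsilon_{j,i}$, and so does the numerator by (3.4). Hence $h_i>0$. Also, $P(u)h_i$ is bounded, because $P(u)/(\Pi_uy)_i$ is the product of the other two coordinates of $V_j(u)$.

For almost every $u\in(\sigma,1)$, we obtain
$$\frac d{du}p(\Pi_uy)=p(\Pi_uy)\sum_ih_i(u,y_i)\le P(u)\sum_ih_i(u,y_i).$$
Equality holds if and only if $y\in B(u)$ or $\Pi_uy$ is an active vertex. Integrating over $(\sigma,1)$ proves the lemma with $f_i(y_i)=\int_\sigma^1P(u)h_i(u,y_i)\,du$. ∎

On $B(\sigma)$, maximizing the product amounts to minimizing a convex function of a sum of logarithms. The next lemma is a pointwise form of the stop-loss comparison used for such problems by Wang and Wang (2011), Bernard et al. (2014) and Jakobsons et al. (2016). We allow $L(y)=-\infty$.

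**Lemma 3.4 (Negative products).** *For $u\in I$ and $y\in B(\sigma)$,*
$$(L(y)-\ell(u))_+\ge L(\Pi_uy)-\ell(u).\tag{3.11}$$
*If equality holds and $y\notin B(u)$, then $\Pi_uy$ is an active vertex of $B(u)$.*

*Proof.* The case $u=0$ is trivial, so let $u>0$. The point $y$ lies in the closed octant with signs $(+,+,-)$. Call an endpoint of $B_i(u)$ inner if it is the one closer to zero, and outer otherwise. Since $x(u)\ne0$, we have $k(u)\le3$. Each of $V_1(u),V_2(u),V_3(u)$ has one inner and two outer coordinates.

Suppose that $|y_i|<|x_i(u)|-u$ for some $i$. By (3.5), there is an active vertex $V_j(u)$ whose $i$-th coordinate is inner, and this coordinate equals $(\Pi_uy)_i$. The other two coordinates of $V_j(u)$ are outer. Thus $L(\Pi_uy)\le\ell(u)$, with equality only if $\Pi_uy=V_j(u)$.

Otherwise, the projection increases no absolute value. Then $L(\Pi_uy)\le L(y)$, and the inequality is strict if $y\notin B(u)$. Both statements follow. ∎

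**Theorem 3.1 (Maximum product).** *Let $c\in\mathcal C$ and $Y_i\sim U[c_i-1,c_i+1]$, $i=1,2,3$. Then $\mathbb E(Y_1Y_2Y_3)=M(c)$ if and only if $Y$ is a nested cube vector with parameter $c$.*

*Proof.* If $\tau=1$, then $p(Y)=-e^{L(Y)}$ and $\mathbb EL(Y)$ is fixed by the marginals, so the statement is Jensen's inequality with its equality case. Assume that $\tau<1$. Let $Y^*$ be as in Definition 3.1, and let $Y$ be any admissible vector.

*(1) Optimality.* For $\tau\le u<U$, the point $\Pi_uY^*=V_J(u)$ is an active vertex. For $u\ge\max(U,\tau)$, we have $Y^*\in B(u)$. Hence $Y^*$ gives equality in (3.10). The expectation of the right-hand side of (3.10) depends only on the marginals, so
$$\mathbb Ep(Y)-\mathbb Ep(\Pi_\sigma Y)\le\mathbb Ep(Y^*)-\mathbb Ep(\Pi_\sigma Y^*).\tag{3.12}$$
It remains to show that
$$\mathbb Ep(\Pi_\sigma Y)\le\mathbb Ep(\Pi_\sigma Y^*).\tag{3.13}$$

If $I=\emptyset$, then $B(\sigma)$ is a point and (3.13) is trivial. Otherwise, put $H_Y(t)=\mathbb E(L(\Pi_\sigma Y)-t)_+$. This function is continuous, and
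$$-\mathbb Ep(\Pi_\sigma Y)=\mathbb Ee^{L(\Pi_\sigma Y)}=\int_{\mathbb R}H_Y(t)\,e^t\,dt.$$
We show that $H_Y\ge H_{Y^*}$.

Set $\ell(\sigma)=-\infty$ if $\sigma\notin I$. Since $\Gamma(\tau)=0$,
$$L(\Pi_uY^*)=\ell\big(\min\{\max(U,\tau),u\}\big),\qquad \tau\le u\le\sigma.$$
As $\ell$ decreases on $[\tau,\sigma]$, the point $\Pi_\sigma Y^*$ gives equality in (3.11) for every $u\in I\cap[\tau,1]$. Moreover, $\Pi_u\Pi_\sigma=\Pi_u$, and $\mathbb EL(\Pi_uY)$ depends only on the marginals. For $t=\ell(u)$, we thus have
$$H_Y(t)\ge\mathbb EL(\Pi_uY)-t=\mathbb EL(\Pi_uY^*)-t=H_{Y^*}(t).$$

For $t\ge\ell(\tau)$, we have $H_{Y^*}(t)=0$. These two cases cover all $t$ unless $I=[0,1]$. In that case, for $t<\ell(1)$,
$$H_{Y^*}(t)=\mathbb EL(Y^*)-t=\mathbb EL(Y)-t\le H_Y(t).$$
This proves (3.13), so $Y^*$ is optimal.

*(2) Characterization.* Let $Y$ be optimal. Then (3.12) and (3.13) are equalities. Almost surely, therefore, $Y$ gives equality in (3.10), and $\Pi_\sigma Y$ gives equality in (3.11) for all rational $u\in I\cap[\tau,1]$. Put
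$$T=\min\{u\in[\tau,1]:\ Y\in B(u)\}.$$
On $\{T>\tau\}$, there is a sequence $u\uparrow T$ along which $\Pi_uY$ is an active vertex. This follows from Lemma 3.3 if $T>\sigma$, and from Lemma 3.4 if $T\le\sigma$. Passing to the limit gives $Y=V_K(T)$ for a random index $K\le k(T)$.

By (3.4), the coordinates of active vertices move strictly outward. For $u\in[\tau,1]$, we thus have, up to null sets,
$$\{\pm(Y_i-x_i(u))>u\}=\{T>u,\ \varepsilon_{K,i}=\pm1\}.$$
Write $m_j(u)=\mathbb P(T>u,K=j)$. The six choices of $(i,\pm)$ show that the marginals determine the six sums $m_j(u)+m_{j'}(u)$, $j<j'$, and hence each $m_j(u)$.

It follows that $Y$ on $\{T>\tau\}$ has the same law as $Y^*$ on $\{U>\tau\}$. If $\tau>0$, then by subtraction the $Y_i$ are uniform on $B_i(\tau)$ given $T=\tau$. Optimality and Jensen's inequality force $p(Y)=\gamma$ on this event. ∎

### 3.3 Bounds on standardized rank coskewness

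We first compute the coefficients of a nested cube copula. Let
$$\phi(v)=4v-3v^{4/3},\qquad 0\le v\le1.$$
For $c\in\mathcal C$, put $w_k=\max(u_k,\tau)$, $k=0,\dots,3$, and $\xi=x(\tau)$. If $\tau>0$, define $r\in\mathbb R^3$ and $\eta\in\mathbb R$ by
$$r_i=3\big(\gamma\operatorname{artanh}(\tau/\xi_i)-\tau q_i(\xi)\big),\qquad \eta=4\tau\big(\gamma-p(\xi)\big)-\tau^4-\tfrac43\,c\cdot r.$$
If $\tau=0$, set $r=0$ and $\eta=0$.

**Proposition 3.1.** *All nested cube copulas with parameter $c$ have the same Spearman correlations and the same standardized rank coskewness, namely*
$$\rho^c=r+\sum_{k=1}^3(w_{k-1}^3-w_k^3)\,b_k,\qquad RS^c=\eta+\tfrac23\phi(w_1^3)+\tfrac29\phi(w_2^3)+\tfrac19\phi(w_3^3).\tag{3.14}$$

*Proof.* For $u\in[\tau,1]$, let
$$R(u)=3\,\mathbb E\big[q(Y-x(u))\mathbf 1_{U\le u}\big],\qquad \Sigma(u)=\mathbb E\big[p(Y-x(u))\mathbf 1_{U\le u}\big].$$
We need $R(1)$ and $4\Sigma(1)$. By (3.9), $\mathbb E[(Y-x(u))\mathbf 1_{U\le u}]=0$. The derivative of $q$ is linear, $q(\varepsilon_j)=\varepsilon_j$ and $p(\varepsilon_j)=1$. Differentiation therefore gives
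$$R'(u)=3u^2b_{k(u)},\qquad \Sigma'(u)=u^3-\tfrac13\,b_{k(u)}\cdot R(u).$$

On $\{U\le\tau\}$ we have $q_i(Y)=\gamma/Y_i$. Integrating $1/y$ over $B_i(\tau)$ gives $R(\tau)=r$, and expanding $p$ around $\xi$ gives
$$\Sigma(\tau)=\tau(\gamma-p(\xi))-\tfrac13\,\xi\cdot r.$$
Both quantities are zero if $\tau=0$. The formula for $\rho^c$ follows.

By (3.1), $b_{k(u)}\cdot b_{k(s)}=|b_{k(s)}|^2$ for $s\le u$. Hence
$$4\Sigma(1)=4\Sigma(\tau)+1-\tau^4-\tfrac43(c-\xi)\cdot r-4\int_\tau^1s^2(1-s)\,|b_{k(s)}|^2\,ds.$$
The terms before the integral add up to $1+\eta$. To finish, use $\frac d{ds}\phi(s^3)=12s^2(1-s)$ and $|b_k|^2=3,1,\frac13,0$ for $k=1,2,3,4$. ∎

We can now solve Problem (2.1).

**Theorem 3.2 (Exact region).** *A pair $(\rho,RS)$ is attained by a copula if and only if $\rho\in\mathcal E$ and $|RS|\le\overline{RS}(\rho)$. The function $\overline{RS}$ is $G$-invariant and is given on $\mathcal E\cap\mathcal C$ as follows.*

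1. *For every $c\in\mathcal C$, we have $\overline{RS}(\rho^c)=RS^c$. The copulas that attain this bound are exactly the nested cube copulas with parameter $c$.*
2. *Every nonsingular $\rho\in\mathcal E\cap\mathcal C$ equals $\rho^c$ for some $c\in\mathcal C$.*
3. *If $\rho$ is singular and $\rho_1<1$, then $\overline{RS}(\rho)=0$. If $\rho_1=1$, then $\rho=(1,t,t)$ with $t\in[0,1]$, and $\overline{RS}(\rho)=\frac23\phi(1-t)$.*

*Proof.* The first sentence and the invariance were shown in Section 2. For $c\in\mathbb R^3$, let $h(c)$ be the maximum of $RS+\frac43c\cdot\rho$ over all copulas. The function $h$ is $G$-invariant. By (2.2) and Theorem 3.1, the maximizers for $c\in\mathcal C$ are exactly the nested cube copulas with parameter $c$. Together with Proposition 3.1, this proves (1).

(2) A nonsingular $\rho$ is an interior point of $\mathcal E$, so the concave function $\overline{RS}$ has a supergradient at $\rho$. Thus $\overline{RS}(\rho)+\frac43c'\cdot\rho=h(c')$ for some $c'\in\mathbb R^3$. Let $c\in\mathcal C$ lie in the orbit of $c'$. Since
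$$4\,c\cdot\rho=\sum_{j=1}^4(c\cdot\varepsilon_j)(\rho\cdot\varepsilon_j),$$
the rearrangement inequality gives $c\cdot\rho\ge c'\cdot\rho$. A copula that attains $\overline{RS}(\rho)$ therefore attains $h(c)=h(c')$. It is then a nested cube copula with parameter $c$, and $\rho=\rho^c$.

(3) If $\rho$ is singular, then $\sum_ia_iZ_i=0$ a.s. for some $a\ne0$. If $\rho_1<1$, no two variables are perfectly correlated, so all $a_i$ are nonzero. The identity $3a_1a_2a_3\,p(Z)=\sum_ia_i^3Z_i^3$ then gives $RS=0$.

If $\rho_1=1$, then $Z_2=Z_3$ and $\rho=(1,t,t)$. Choose $c$ with $u_1=(1-t)^{1/3}$ and $u_2=u_3=0$. Then $x(0)=0$, so $I=\emptyset$ and $\tau=0$. By (3.14), $\rho^c=\rho$ and $RS^c=\frac23\phi(1-t)$. ∎

On a large part of $\mathcal E$, the parameter $c$ can be eliminated. Consider
$$D(y)=\ln\frac{y+4}{y-2}-\frac6y,\qquad y>2.$$
Its derivative has the sign of $y-4$, and its limits are $+\infty$ at $2$ and $0$ at infinity. Hence $D$ has a unique zero $\theta$ and is negative beyond it. Since $D(2.8)<0$, we have $\theta^2<8$. Put
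$$\delta=\frac{32}\theta-4\theta,\qquad \kappa=\theta\,\delta^{-1/3}.$$
Numerically, $\theta\approx2.79183$, $\delta\approx0.29467$ and $\kappa\approx4.1954$. We extend $\phi$ to negative arguments by
$$\phi(v)=4v-3\kappa|v|^{4/3},\qquad v<0.$$

**Theorem 3.3 (Closed form).** *Let $\rho_1\ge\rho_2\ge|\rho_3|$, and put*
$$v_1=1-\frac{\rho_2+\rho_3}2,\qquad v_2=1-\rho_1+\frac{\rho_2-\rho_3}2,\qquad v_3=1-\rho_1-\rho_2+\rho_3.$$
*If $v_3\ge-\delta v_2$, then $\rho\in\mathcal E$ and*
$$\overline{RS}(\rho)=-\underline{RS}(\rho)=\tfrac23\,\phi(v_1)+\tfrac29\,\phi(v_2)+\tfrac19\,\phi(v_3).\tag{3.15}$$
*If $v_3\ge0$, each bound is attained by exactly one copula, which is supported on at most ten line segments.*

*Proof.* We have $1\ge v_1\ge v_2\ge v_3\ge-\delta v_2$, so $v_2\ge0$. By (3.3), $\rho=\sum_k(v_{k-1}-v_k)b_k$ with $v_0=1$. In view of Theorem 3.2(1), it suffices to find $c\in\mathcal C$ with $\rho^c=\rho$ and to evaluate $RS^c$.

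*(1) $v_3\ge0$.* Choose $c$ with $u_k=v_k^{1/3}$. Then $x(0)=0$, so $I=\emptyset$ and $\tau=0$. Now (3.14) gives $\rho^c=\rho$ and (3.15). The nested cube copula is unique because $\tau=0$.

*(2) $v_3<0$.* Let $t=(-v_3/\delta)^{1/3}$ and $a=(1+\theta)/3>1$. Choose $c$ with
$$u_1=v_1^{1/3},\qquad u_2=v_2^{1/3},\qquad u_3=-\theta t.$$
By assumption, $t\le u_2$. Thus $x(t)=(t-u_3)b_3=at\,(1,1,-1)$ and $t\in I$. Direct integration gives
$$\Gamma(t)=(3a-1)\operatorname{artanh}(1/a)-3=\tfrac{3a-1}2\,D(3a-1).\tag{3.16}$$
This is zero, so $\tau=t$ by Lemma 3.2(1).

We now have $\gamma=-t^3(a+1)^2(a-1)$ and $\operatorname{artanh}(1/a)=3/\theta$. Hence
$$r_1=r_2=-r_3=3t^3\Big(a^2-\frac3\theta(a+1)^2(a-1)\Big)=\frac{32+\theta-4\theta^2}{3\theta}\,t^3,$$
that is, $r=(1+\delta)t^3b_3$. The coefficient of $b_3$ in $\rho^c$ is $v_2-t^3+(1+\delta)t^3=v_2-v_3$, so $\rho^c=\rho$.

Finally, $\gamma-p(\xi)=t^3(1+a-a^2)$ and $c\cdot b_3=(1+\theta t)/3$. Using $36(1+a-a^2)=44+4\theta-4\theta^2$ and $32-4\theta^2=\theta\delta$, we obtain
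$$\begin{aligned}9\eta+\phi(t^3)&=36t^4(1+a-a^2)-9t^4-4(1+\delta)(1+\theta t)t^3+4t^3-3t^4\\&=-4\delta t^3-3\theta\delta t^4=\phi(v_3).\end{aligned}$$
Substituting this in (3.14) gives (3.15). ∎

**Remark 3.1.** Within $\mathcal C$, the condition $v_3\ge0$ describes the simplex with vertices $0,b_1,b_2,b_3$. Its images under $G$ fill the tetrahedron with vertices $\varepsilon_1,\dots,\varepsilon_4$, which has volume $8/3$. The condition $v_3\ge-\delta v_2$ replaces $b_3$ by $(1+\delta)b_3$. Since $\mathcal E$ has volume $\pi^2/2$, formula (3.15) covers a fraction $16(1+\delta)/(3\pi^2)\approx0.70$ of all correlation matrices. For the remaining nonsingular $\rho\in\mathcal E\cap\mathcal C$, Theorem 3.2 gives
$$\overline{RS}(\rho)=\min_{c\in\mathcal C}\big\{RS^c+\tfrac43\,c\cdot(\rho^c-\rho)\big\}.$$
The objective equals $h(c)-\frac43c\cdot\rho$, so this is a convex program in three variables.

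**Remark 3.2.** Two special cases connect to earlier results.

For $c=(1,1,-1)$, we find $\tau=2/\theta$ and $-M(c)/8=(1-\delta/\theta^3)/18\approx0.054803$. This is the minimum expected product of three standard uniform variables obtained by Wang and Wang (2011).

When $Z_2=Z_3$, write $U_i=F_i(X_i)$. Blest's coefficient $2-12\,\mathbb E[(1-U_2)^2U_1]$ then equals $\rho_3-\frac38RS$. The case $\rho_1=1$ of Theorem 3.2 is therefore equivalent to the exact region of Spearman's rho and Blest's coefficient, which is due to Rockel (2026).

Table 1 illustrates the bounds.

| Spearman correlations | Maximum of $\lvert RS\rvert$ |
|---|---|
| $(0,0,0)$ | $1$ |
| $(0.5,0,0)$ | $0.936$ |
| $(0.5,0.5,0.5)$ | $0.809$ |
| $(0.8,0.5,0.3)$ | $0.721$ |
| $(1,0,0)$ | $2/3$ |
| $(-0.4,-0.4,-0.4)$ | $0.636$ |
| $(0.9,0.9,0.9)$ | $0.261$ |
| $(-0.5,-0.5,-0.5)$ | $0$ |

*Table 1: Sharp bounds from Theorems 3.2 and 3.3. Decimal values are rounded.*

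## 4 Application to partial information on correlations

### 4.1 One correlation or the average correlation

In this subsection, $\rho$ need not lie in $\mathcal C$. Let $\bar\rho=(\rho_1+\rho_2+\rho_3)/3$, which ranges over $[-\frac12,1]$.

**Proposition 4.1.**

1. *If only $\rho_1$ is given, the sharp bound is $|RS|\le\frac23+\frac13\phi(1-|\rho_1|)$.*
2. *If only $\bar\rho$ is given, the sharp bound is $|RS|\le\Lambda(\bar\rho)$, where $\Lambda(-\frac12)=0$ and*
$$\Lambda(\bar\rho)=\begin{cases}\phi(1-\bar\rho),&0\le\bar\rho\le1,\\[2pt] \frac89+\frac19\phi(1+3\bar\rho),&-\frac{1+\delta}3\le\bar\rho\le0.\end{cases}$$
*On $(-\frac12,-\frac{1+\delta}3]$, the graph of $\Lambda$ is traced by*
$$\bar\rho=3\big(g(a)\operatorname{artanh}(1/a)-a^2\big),\qquad \Lambda=4\big(a^3-g(a)+a\bar\rho\big),\qquad a\ge\tfrac{1+\theta}3,$$
*where $g(a)=e^{-3}(a+1)^{3(a+1)/2}(a-1)^{-3(a-1)/2}$.*

*Proof.* Concavity and $G$-invariance give
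$$\overline{RS}(\rho)\le\overline{RS}(|\rho_1|,0,0),\qquad \overline{RS}(\rho)\le\overline{RS}(\bar\rho,\bar\rho,\bar\rho).$$
For $\bar\rho<0$, the representative of $(\bar\rho,\bar\rho,\bar\rho)$ in $\mathcal C$ is $|\bar\rho|(1,1,-1)$. The closed forms now follow from Theorem 3.3, and $\Lambda(-\frac12)=0$ follows from Theorem 3.2(3).

For the remaining range, take $c=a(1,1,-1)$ with $a\ge(1+\theta)/3$. The computation in (3.16) gives $\Gamma(1)\le0$. Thus $\tau=1$ and $\gamma=-g(a)$, and (3.14) yields the stated parametrization.

The resulting $\bar\rho$ is continuous in $a$ and equals $-(1+\delta)/3$ at $a=(1+\theta)/3$. It tends to $-\frac12$ as $a\to\infty$, because $g(a)=a^3-a/2+O(1/a)$. Hence the whole range is covered. ∎

With $U_i=F_i(X_i)$, the upper and lower orthant versions of Spearman's rho in dimension three are
$$\rho^+=8\,\mathbb E(U_1U_2U_3)-1,\qquad \rho^-=8\,\mathbb E\big((1-U_1)(1-U_2)(1-U_3)\big)-1;$$
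see Joe (1990) and Nelsen and Úbeda-Flores (2012). By (2.2), $\rho^\pm=\bar\rho\pm RS/4$. Proposition 4.1 therefore gives their joint range.

**Corollary 4.1.** *A pair $(\rho^+,\rho^-)$ is attained by a trivariate copula if and only if*
$$-1\le\rho^++\rho^-\le2\qquad\text{and}\qquad|\rho^+-\rho^-|\le\frac12\,\Lambda\Big(\frac{\rho^++\rho^-}2\Big).$$

### 4.2 Symmetric unimodal marginals

The shift in (2.2) also applies to the ordinary coskewness $S$ and to Pearson correlations. For general marginals we do not determine the full region. One case, however, follows by combining the shift with the absolute value argument in Lemma 3.1 of Bernard et al. (2023).

**Proposition 4.2.** *Let $W$ have a symmetric unimodal density, mean $0$, variance $1$ and $\mathbb E|W|^3<\infty$. Let $W_1,W_2,W_3$ be distributed as $W$, with average Pearson correlation $\bar r\in[0,1)$. Choose $t\ge0$ such that $2\,\mathbb E(W-t)_+^2=1-\bar r$. Then $S=\mathbb E(W_1W_2W_3)$ satisfies*
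$$|S|\le3t(1-\bar r)+2\,\mathbb E(W-t)_+^3.$$
*The bound is attained with all three correlations equal to $\bar r$.*

*Proof.* Such a $t$ exists because $2\,\mathbb E(W-t)_+^2$ decreases continuously from $1$ to $0$. By Hölder's inequality and symmetry,
$$S+3t\bar r+t^3=\mathbb E\prod_i(W_i+t)\le\mathbb E|W+t|^3=t^3+3t+2\,\mathbb E(W-t)_+^3.$$
Changing all signs gives the same bound for $-S$.

For sharpness, let $A=|W+t|$ and $n(A)=\mathbb P(W+t<0\mid A)$. Symmetry and unimodality give $n(A)\le\frac12$. Given $A$, let $J$ take each of the values $2,3,4$ with probability $n(A)/2$, and the value $1$ otherwise.

Then $W_i=A\varepsilon_{J,i}-t$ is distributed as $W$, and $\prod_i(W_i+t)=A^3$, so equality holds above. For $i\ne j$,
$$\mathbb E(W_i-W_j)^2=4\,\mathbb E[A^2n(A)]=4\,\mathbb E(W-t)_+^2=2(1-\bar r).$$
Hence each correlation equals $\bar r$. ∎

For Laplace marginals, for example, the bound is $\frac{3}{\sqrt2}(1-\bar r)\big(1-\ln(1-\bar r)\big)$. At $\bar r=0$, Proposition 4.2 returns the unconstrained bound $\mathbb E|W|^3$ of Bernard et al. (2023).

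## 5 Conclusion

We have determined which values of the standardized rank coskewness are compatible with a given $3\times3$ Spearman correlation matrix. The correlation constraints act as shifts of the marginals, and the shifted problems are solved by nested cube copulas. This gives a parametric description of the sharp bounds for all nonsingular matrices, and a closed form for singular matrices and for about 70% of all matrices. For ordinary coskewness with non-uniform marginals, we have treated only identical symmetric unimodal distributions with a given nonnegative average correlation. The full region is left open there, even for normal marginals.
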